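# Confidence certificates for high-dimensional Behrens–Fisher problems: exact limits under unknown covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a valid confidence certificate for the shifted-null approximation of Wang (2026) can be. The question turns on upper confidence bounds for the largest eigenvalue $\lambda_1$ of an arbitrary covariance matrix, based on $m$ independent centered Gaussian residuals. Let $\ell$ be the largest root of $\sum_j\lambda_j^2/(\ell-\lambda_j)^2=m$, where the $\lambda_j$ are the covariance eigenvalues. At every covariance and sample size, and for $0<t<1$, any bound with coverage $1-\gamma>1/2$ is at least $t\ell$ with probability at least $(1-2\gamma)^2\sqrt{1-t^2}$. A bound computed from sample eigenvalue gaps has finite-sample coverage and is at most $\{1+o_P(1)\}\ell$ as $m\to\infty$, uniformly over dimensions and spectra. For a fixed local effect range, the smallest certificate attainable with high probability is, to first order, the true error multiplied by $\ell/\lambda_1$. For diffuse spectra, Wang's smooth certificate exceeds this limit by an explicit asymptotic factor between $1.31$ and $2.64$. Given a known bound on projection kurtosis, self-avoiding paths in the hollow Gram matrix yield finite-sample certificates for independent, identically distributed non-Gaussian residuals. These still attain the limit at Gaussian laws with diffuse spectra.

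## 1 Introduction

The high-dimensional Behrens–Fisher problem asks whether two populations with possibly different covariances share a mean vector, when the dimension may exceed both sample sizes. Standard tests use the squared norm of the sample-mean difference (Bai and Saranadasa, 1996; Chen and Qin, 2010). Their power is often approximated by translating the null distribution. Let $\Omega$ be the covariance of the normalized mean difference, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$, and put
$$A=\operatorname{tr}(\Omega^2)>0,\qquad r=\lambda_1/\sqrt A .$$
Wang (2026) proved that, within the Gaussian reference, the translation is uniformly accurate over local alternatives exactly when the spectrum is diffuse, meaning $r\to0$.

Since $\Omega$ is unknown, that paper bounds $r$ from $m$ Gaussian residuals, using their hollow (diagonal-deleted) Gram matrix. The result is a certificate, that is, an upper confidence bound for the approximation error. In the reported simulations it is often trivial, even for some identity covariances. This raises the question of how much conservatism is unavoidable. The paper also leaves open the construction of informative certificates for non-Gaussian data.

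To state the answer, let $\ell=\ell_m(\Omega)$ be the unique solution of
$$\sum_{j=1}^p\frac{\lambda_j^2}{(\ell-\lambda_j)^2}=m,\qquad \ell>\lambda_1. \tag{1.1}$$
For $\Omega=I_p$ it equals $1+\sqrt{p/m}$. In general, bounding the denominators gives
$$\max\{\lambda_1,\sqrt{A/m}\}\le\ell\le\lambda_1+\sqrt{A/m}. \tag{1.2}$$
We show that, for Gaussian residuals, $\ell$ is to first order the smallest value that a valid upper confidence bound for $\lambda_1$ can attain with high probability. The lower bound holds at each individual covariance, so it also applies to procedures tailored to that covariance. A single procedure attains it at all covariances, with no relation imposed between $p$ and $m$. We then determine the best certificate and, for diffuse spectra, the efficiency of Wang's construction. We also extend coverage to a class with known projection kurtosis bound.

Equation (1.1) is familiar as the generalized form of the phase transition of Baik, Ben Arous and Péché (2005); see Silverstein and Choi (1995), El Karoui (2007) and Bai and Yao (2012). For an identity background and $p$ proportional to $m$, a subcritical spike with uniformly random direction cannot be detected consistently (Onatski, Moreira and Hallin, 2013; Perry et al., 2018). Dobriban (2017) treats general backgrounds within the class of linear spectral statistics. Our lower bound adapts the conditional second-moment method of Perry et al. to a prior fitted to the given spectrum.

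The closest work on inference is by Dörnemann and Lopes (2025). In the proportional, subcritical regime they estimate $1/\ell$ by an average of reciprocal eigenvalue gaps and obtain an asymptotic one-sided interval for $\lambda_1$. Their estimator is the conditional mean of the variable $W$ in (2.3). Bykhovskaya, Gorin and Sodin (2025) give intervals across the transition for low-rank perturbations of the identity. Choi, Taylor and Tibshirani (2017) use conditional pivots for singular values under white noise. Here coverage holds in finite samples for every covariance and is accompanied by a matching lower bound. Our non-Gaussian construction draws on the cycle statistics of Kong and Valiant (2017) and the self-avoiding walks of Ding, Hopkins and Steurer (2020).

Section 2 sets up the model and constructs the confidence bounds. Section 3 gives the lower bound and its consequences for certificates. A numerical illustration and a discussion follow in Sections 4 and 5. All proofs are in the appendices.

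## 2 Residual model and confidence bounds

### 2.1 Shifted-null error and certificates

For samples of sizes $n_1,n_2$ with covariances $\Sigma_1,\Sigma_2$, write $\Omega_i=n_{3-i}\Sigma_i/(n_1+n_2)$, so that $\Omega=\Omega_1+\Omega_2$. Under Gaussian sampling, matched residual contrasts provide $m=\min(n_1,n_2)-1$ independent $N(0,\Omega)$ vectors $X_1,\dots,X_m$ (Wang, 2026, Section 2.2). Except in Remark 3.3, the data are the residual matrix $X=(X_1,\dots,X_m)$, with $m\ge2$. Put
$$G=\frac{X^\top X}m,\qquad H=G-\operatorname{diag}(G),\qquad \widehat A=\frac{\sum_{i\ne j}(X_i^\top X_j)^2}{m(m-1)} .$$

Fix $K>0$. With $Z\sim N(0,\Omega)$ and $d_{\mathrm K}$ the Kolmogorov distance, the shifted-null error is
$$D(\Omega)=\sup_{\|\theta\|^2\le K\sqrt{2A}}d_\theta,\qquad d_\theta=d_{\mathrm K}\bigl(\|Z+\theta\|^2,\ \|Z\|^2+\|\theta\|^2\bigr). \tag{2.1}$$
Let $0<\gamma<1/2$. A possibly randomized statistic is a *valid bound* for a function of $\Omega$ if it is at least that function with probability at least $1-\gamma$, under every nonzero $p\times p$ Gaussian covariance. A *certificate* is a valid bound for $D$.

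Wang (2026, Propositions C.19 and C.20) shows that $r\le x$ implies $D\le B_{\mathrm{smooth}}(x)$, where
$$B_{\mathrm{smooth}}(x)=\min\Bigl\{\frac12,\frac{\sqrt2Kx}{\pi(1-4x^2)}\Bigr\}\quad(x<1/2), \tag{2.2}$$
and $B_{\mathrm{smooth}}(x)=1/2$ otherwise. The smooth certificate is $B_{\mathrm{smooth}}(r_H)$, with $r_H$ the hollow-Gram bound of Proposition C.17 in that paper.

Limits are taken as $m\to\infty$ along arbitrary sequences of dimensions and covariances, so they are uniform in both. The level $\gamma$ is fixed unless stated otherwise.

### 2.2 Feasible confidence bounds

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $G$, including zeros. With auxiliary independent standard normal variables $\zeta_i$, define
$$W=\frac1m\sum_{i=2}^m\frac{\zeta_i^2}{\mu_1-\mu_i},\qquad \lambda_U=\frac1{w_\gamma}, \tag{2.3}$$
where $w_\gamma$ is the $\gamma$-quantile of $W$ given $X$.

**Theorem 2.1** (Gaussian gap bound). *For Gaussian residuals and every $m\ge2$, $p$ and $\Omega\ne0$, we have $\Pr(\lambda_1\le\lambda_U)\ge1-\gamma$. Moreover, for an absolute constant $C$,*
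$$\mathbb E\Bigl(1-\frac{\ell}{\lambda_U}\Bigr)_+^2\le C\Bigl\{m^{-1/3}+\sqrt{\frac{\log(1/\gamma)}m}\Bigr\}. \tag{2.4}$$
*In particular, $\lambda_U\le\{1+o_P(1)\}\ell$ whenever $\log(1/\gamma)=o(m)$.*

*Proof.* See Appendix A.

Only differences of eigenvalues enter (2.3), so their common inflation by $\operatorname{tr}(\Omega)/m$ cancels. For a rank-one covariance, $\lambda_U$ is the classical chi-squared bound with one degree of freedom removed.

Beyond the Gaussian model, suppose that the $X_i$ are independent, identically distributed and centered, with covariance $\Omega\ne0$. Assume that, for a known constant $K_0\ge3$,
$$\mathbb E(a^\top X_1)^4\le K_0(a^\top\Omega a)^2\qquad\text{for all }a\in\mathbb R^p. \tag{2.5}$$
If both populations have projection kurtosis at most $K_0$, weighted sums of disjoint paired differences supply $m=\lfloor\min(n_1,n_2)/2\rfloor$ such vectors.

For $k\ge1$, let $P_k$ be the symmetric matrix with entries
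$$(P_k)_{ij}=\sum H_{i_0i_1}H_{i_1i_2}\cdots H_{i_{k-1}i_k},$$
summed over distinct $i_0,\dots,i_k$ with $i_0=i$ and $i_k=j$. Thus $P_1=H$. Since $P_k$ has zero diagonal, $\lambda_{\max}(P_k)\ge0$. Put
$$\varepsilon_k=\Bigl[\frac{3\{1+K_0(k+1)\}^{k+1}}{m\gamma}\Bigr]^{1/2},\qquad r_k=\max\Bigl\{\frac1{\sqrt m},\ \frac{\lambda_{\max}(P_k)^{1/k}}{(1-4\varepsilon_k)\widehat A^{1/2}}\Bigr\}, \tag{2.6}$$
with $r_k=1$ if $\varepsilon_k\ge1/4$ or $\widehat A=0$.

**Theorem 2.2** (Path bounds under a moment condition). *Assume (2.5).*

1. *For all $m\ge2$ and $k\ge1$, $\Pr(r\le r_k)\ge1-\gamma$.*
2. *Uniformly over the class, $r_1=O_P(r^{1/2}+m^{-1/4})$.*
3. *If the residuals are Gaussian, then for each fixed $k$,*
$$r_k\le\{(k+1)^{1/k}+o_P(1)\}\,\ell/\sqrt A .$$
*Hence there is a deterministic sequence $k_m$, depending only on $K_0$ and $\gamma$, for which $r_{k_m}\le\{1+o_P(1)\}\ell/\sqrt A$ at Gaussian laws.*

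*Proof.* See Appendix B.

No condition on $\operatorname{Var}(\|X_1\|^2)$ is needed. We write $r^\circ=\min(r_1,r_{k_m})$, with both bounds computed at error probability $\gamma/2$.

## 3 Limits of confidence certification

### 3.1 A lower bound at every covariance

We first ask whether another procedure could improve on $\ell$. For $0<t<1$, define
$$\Pi(t,\gamma)=\max\Bigl\{(1-2\gamma)^2\sqrt{1-t^2},\ \ 1-\frac{(2\gamma)^{(1-t)/4}}{\sqrt{1-t}}\Bigr\}.$$

**Theorem 3.1** (Finite-sample lower bound). *Let $U$ and $R$ be valid bounds for $\lambda_1$ and $r$, respectively. For Gaussian residuals and every $m$, $p$, $\Omega\ne0$ and $0<t<1$,*
$$\Pr\nolimits_\Omega(U\ge t\ell)\ge\Pi(t,\gamma),\qquad \Pr\nolimits_\Omega\Bigl(R\ge\frac{t\ell}{\sqrt{A+t^2\ell^2}}\Bigr)\ge\Pi(t,\gamma). \tag{3.1}$$

*Proof.* See Appendix C.

For example, $\Pi(0.78,0.05)>1/2$. Every valid 95% bound for $\lambda_1$ therefore has median at least $0.78\ell$, at every covariance and sample size.

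**Corollary 3.2** (The optimal eigenvalue bound). *Let the residuals be Gaussian and let $U$ be a valid bound for $\lambda_1$. If $\Pr(U\le u_m)\to1$ for deterministic $u_m$, then $\liminf u_m/\ell\ge1$. If $\gamma\to0$ and $\log(1/\gamma)=o(m)$, then $U\ge\{1-o_P(1)\}\ell$, while $\lambda_U/\ell\to1$ in probability.*

*Proof.* Combine Theorems 2.1 and 3.1, noting that $\Pi(t,\gamma)>0$ and that $\Pi(t,\gamma)\to1$ as $\gamma\to0$. ∎

The two formulations differ because, at a fixed level, a valid bound may equal zero with probability $\gamma$.

**Remark 3.3** (Complete samples). Matching residuals discards information. For procedures that use both complete Gaussian samples and are valid for all $(\Sigma_1,\Sigma_2)$, Appendix C shows that (3.1) holds with $\ell_\nu(\Omega)$ in place of $\ell_m(\Omega)$. Here $\nu=(\sqrt{n_1}+\sqrt{n_2})^2$, and $\ell_\nu\ge\sqrt{m/\nu}\,\ell_m$. With equal sample sizes, the extra information can thus gain at most an asymptotic factor of two.

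### 3.2 The optimal certificate

Passing from eigenvalues to certificates requires the exact leading constant in the error.

**Proposition 3.4** (Error for diffuse spectra). *Let $\phi$ be the standard normal density. If $r\le1/4$, then*
$$D(\Omega)\le\sqrt2Kr\{\phi(1)+8r/3\}. \tag{3.2}$$
*As $r\to0$, $D(\Omega)=\{1+o(1)\}Kr/\sqrt{\pi e}$.*

*Proof.* See Appendix D.

For $x\le1/4$, let $B(x)$ be the smaller of $B_{\mathrm{smooth}}(x)$ and the right side of (3.2) at $r=x$. For $x>1/4$, let $B(x)=B_{\mathrm{smooth}}(x)$. Then $r\le x$ implies $D\le B(x)$.

We use the Gaussian trace bound of Wang (2026, Proposition C.15). It states that $A_L=\widehat A/\bar u_m(\delta)$ satisfies $\Pr(A_L\le A)\ge1-\delta$. Here $\bar u_m(\delta)$ is the mean of $\chi^2_a\chi^2_b/(ab)$ over its upper $\delta$-tail, with independent factors, $a=\lfloor m/2\rfloor$ and $b=m-a$.

Compute $\lambda_U$ and $A_L$ at error probability $\gamma/3$, and put $\widehat r=\lambda_U/\sqrt{A_L}$. Let $F_\Omega$ be the distribution function of $\|X_1\|^2$ and $\widehat F$ its empirical version. Define
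$$B^*=\sup\Bigl\{D(\Omega'):\ r(\Omega')\le\widehat r,\ \ \|F_{\Omega'}-\widehat F\|_\infty\le\sqrt{\frac{\log(6/\gamma)}{2m}}\Bigr\}, \tag{3.3}$$
where $\Omega'$ ranges over nonzero $p\times p$ covariances and $\sup\emptyset=0$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound give $D\le B^*\le B(\widehat r)$ with probability at least $1-\gamma$, simultaneously in $K$.

**Theorem 3.5** (Exact first-order limit). *Let the residuals be Gaussian, fix $K>0$, and put*
$$D^*=\frac{\ell}{\lambda_1}\,D(\Omega).$$

1. *Every certificate $\widetilde B$ satisfies $\liminf\Pr(\widetilde B\ge tD^*)\ge\Pi(t,\gamma)$ for $0<t<1$. If $\gamma\to0$, this probability tends to one.*
2. *If $\log(1/\gamma)=o(m)$, then $B^*\le\{1+o_P(1)\}D^*$.*
3. *If in addition $r\to0$, then $D^*\sim K\ell/\sqrt{\pi eA}$ and $B(\widehat r)\le\{1+o_P(1)\}D^*$.*

*Proof.* See Appendix D.

By (1.2), $D^*$ has order $r+m^{-1/2}$ for diffuse spectra. Increasing the dimension can make the true error arbitrarily small, but the best certificate remains of order at least $m^{-1/2}$.

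To compare the other constructions with this limit, put
$$\psi(u)=u+\frac1m\sum_j\frac{\lambda_j^2}{u-\lambda_j},\qquad\omega=\frac{\psi(\ell)}{\ell}. \tag{3.4}$$

**Corollary 3.6** (Efficiency of the hollow-Gram and path certificates). *Suppose $r\to0$, with $K$ and all error allocations fixed.*

1. *We have $1<\omega<2$, and for Gaussian residuals*
$$B_{\mathrm{smooth}}(r_H)/D^*=\omega\sqrt{2e/\pi}+o_P(1).$$
2. *Under (2.5), $B(r^\circ)$ covers $D$ with probability at least $1-\gamma$ for every $m$, and it tends to zero in probability. For Gaussian residuals, $B(r^\circ)\le\{1+o_P(1)\}D^*$.*

*Proof.* See Appendix D.

For diffuse spectra, Wang's smooth certificate therefore has the optimal order. Its asymptotic excess lies between $\sqrt{2e/\pi}\approx1.32$ and $2\sqrt{2e/\pi}\approx2.63$. The factor $\omega$ comes from the hollow Gram matrix, and the remainder from the constant in (2.2).

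## 4 Numerical illustration

Table 1 evaluates the bounds at the six isotropic designs of Wang (2026, Appendix F). For these designs, $\ell=1+\sqrt{p/m}$ and $\omega\ell=1+2\sqrt{p/m}$. No new simulations are involved.

**Table 1.** Upper 95% bounds for $r$ when $\Omega=I_p$.

| $m$ | $p$ | Lower bound on any median | $\ell/\sqrt A$ | $\omega\ell/\sqrt A$ | Reported median of $r_H$ |
|---:|---:|---:|---:|---:|---:|
| 40 | 80 | 0.206 | 0.270 | 0.428 | 1.000 |
| 120 | 80 | 0.156 | 0.203 | 0.294 | 0.596 |
| 40 | 800 | 0.149 | 0.193 | 0.352 | 1.000 |
| 120 | 800 | 0.098 | 0.127 | 0.218 | 0.464 |
| 400 | 800 | 0.066 | 0.085 | 0.135 | 0.201 |
| 120 | 80,000 | 0.073 | 0.095 | 0.186 | 0.408 |

*Note.* The third column is the finite-sample bound (3.1) at $t=0.78$, rounded down. The next two columns are first-order limits, and they are not claimed to be attainable at these sample sizes.

In the last design the true ratio is $r=0.0035$. Every valid bound based on the matched residuals has a median more than twenty times as large.

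## 5 Discussion

For Gaussian residuals, the root of (1.1) determines the best upper confidence bound for the largest eigenvalue and the best shifted-null certificate, to first order and for every spectrum. For a given number of residuals, requiring coverage under (2.5) has no first-order cost at Gaussian laws with diffuse spectra.

Some limitations remain. The rate in (2.4) is not claimed to be sharp, and we give no efficient algorithm for (3.3). The constants in (2.6) grow rapidly with $k$, the sequence $k_m$ is not explicit, and pairing halves the residual count. For non-Gaussian data, the certificate bounds the reference error (2.1) and does not include the distance from the actual statistic to its Gaussian reference. The optimal bound at a non-Gaussian law and the exact constant for complete samples are not determined here.

## Appendix A. The gap bound and proofs

In an eigenbasis of $\Omega$, write $G=m^{-1}\sum_j\lambda_jg_jg_j^\top$, with independent $g_j\sim N(0,I_m)$. The norm $\|\cdot\|$ of a matrix is its operator norm.

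### A.1 Finite-sample coverage

Let $\mu'_1\ge\dots\ge\mu'_m$ be the eigenvalues of $G'=G-\lambda_1g_1g_1^\top/m$. Given $G'$, the coordinates $z_i$ of $g_1$ in a corresponding eigenbasis are independent standard normal. Interlacing gives $\mu'_i\ge\mu_{i+1}$. Also $\mu_1\ge\mu'_1+\lambda_1z_1^2/m>\mu_1'$ almost surely, so $W$ is well defined.

For $x>\mu'_1$, we have $xI-G\succeq0$ if and only if $\lambda_1g_1^\top(xI-G')^{-1}g_1\le m$. The distribution function of $\mu_1$ given $G'$ is therefore
$$\Psi(x)=\Pr\nolimits_\zeta\Bigl\{\frac{\lambda_1}m\sum_{i=1}^m\frac{\zeta_i^2}{x-\mu'_i}\le1\Bigr\},\qquad x>\mu_1'.$$
It is continuous and tends to zero as $x\downarrow\mu'_1$. Hence $\Psi(\mu_1)$ is uniform on $(0,1)$.

Dropping the last summand and using $\mu'_i\ge\mu_{i+1}$ gives
$$\Psi(\mu_1)\le\Pr(W\le1/\lambda_1\mid X).$$
If $\lambda_U<\lambda_1$, the right side is at most $\gamma$. Thus $\Pr(\lambda_U<\lambda_1)\le\gamma$. ∎

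### A.2 Spectral edges

For the rest of this appendix, rescale so that $\ell=1$. Then $\lambda_1<1$ and $A\le m$. The weights $\alpha_j=\lambda_j^2/\{m(1-\lambda_j)^2\}$ sum to one, and
$$\omega=\psi(1)=2-\sum_j\alpha_j\lambda_j\in(1,2). \tag{A.1}$$
Put $\tau=\operatorname{tr}(\Omega)/m$ and $M=G-\tau I$.

We use the signed form of the inequality of Laurent and Massart (2000), as stated in Wang (2026, Lemma C.16). For real $a_i$ and $y>0$,
$$\Pr\Bigl\{\sum_ia_i(\zeta_i^2-1)<-2\|a\|\sqrt y-2y\max_i(-a_i)_+\Bigr\}\le e^{-y}. \tag{A.2}$$

**Lemma A.1.** *For $\eta>0$, each of the events $\lambda_{\max}(M)>\psi(1)+\eta$ and $\lambda_{\min}(M)<\psi(-1)-\eta$ has probability at most $3\exp(-\eta\sqrt m/5)$.*

*Proof.* We use a standard Gaussian comparison; see Han (2022) for related applications. Write $X=\Omega^{1/2}Y$. Let $Y$, $g\in\mathbb R^p$, $h\in\mathbb R^m$ and $\xi\in\mathbb R$ have independent standard normal entries. For unit vectors $v\in\mathbb R^m$, and $a$ in the image of the unit ball under $\Omega^{1/2}$, put
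$$\mathcal X_{v,a}=a^\top Yv+\|a\|\xi,\qquad\mathcal Y_{v,a}=a^\top g+\|a\|h^\top v .$$
The covariance of $\mathcal X$ minus that of $\mathcal Y$ is $(\|a\|\|a'\|-a^\top a')(1-v^\top v')$. This is nonnegative and vanishes when $v=v'$. By the inequalities of Slepian and Gordon (Gordon, 1985), $\max\mathcal X$ is stochastically smaller than $\max\mathcal Y$, and $\min_v\max_a\mathcal X$ is stochastically larger than $\min_v\max_a\mathcal Y$.

When $\xi\ge0$, $\max\mathcal X\ge\sqrt{m\mu_1}$. When $\xi\le0$, $\min_v\max_a\mathcal X\le\sqrt{m\mu_m}$. The required tails of $\sqrt{m\mu_1}$ and $\sqrt{m\mu_m}$ are thus at most twice the corresponding tails for $\mathcal Y$. Furthermore,
$$\max\mathcal Y=\max_{\|f\|\le\|h\|}\|\Omega^{1/2}(g+f)\|,\qquad\min_v\max_a\mathcal Y\ge\min_{\|f\|\le\|h\|}\|\Omega^{1/2}(g+f)\| .$$
The second relation follows from $h^\top v\ge-\|h\|$ and the bilinear minimax theorem.

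Cauchy–Schwarz gives, for scalars and $0\le\lambda<1$,
$$\frac{\lambda g^2}{1+\lambda}-f^2\le\lambda(g+f)^2\le\frac{\lambda g^2}{1-\lambda}+f^2 .$$
The squares of the two extrema are therefore bounded above and below, respectively, by
$$g^\top\Omega(I-\Omega)^{-1}g+\|h\|^2\qquad\text{and}\qquad g^\top\Omega(I+\Omega)^{-1}g-\|h\|^2 .$$
These quadratic forms have means $m\{\tau+\psi(1)\}$ and $m\{\tau+\psi(-1)\}$. In each, the squared coefficients sum to at most $2m$, and no coefficient exceeds $\sqrt m$ in modulus. For $y\ge1$, (A.2) bounds the probability of a one-sided deviation larger than $5y\sqrt m$ by $e^{-y}$. Take $y=\eta\sqrt m/5$. If $y<1$, the assertion is trivial. ∎

### A.3 A resolvent inequality

For real $x$ and $0<\eta\le1$, let $\chi_0(y)=\min\{1,(x-\eta-y)_+/\eta\}$. Put $\chi=\chi_0\{\lambda_{\max}(M)\}$ and $\beta=\Pr(\chi<1)$. On $\{\chi>0\}$, define $R=(xI-M)^{-1}$ and $s=\operatorname{tr}(R)/m$.

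**Lemma A.2.** *For an absolute constant $C$,*
$$\mathbb E\bigl[\chi\{(1-s)^2-(x-\omega)s\}\bigr]\le C\eta^{-2}\bigl(m^{-1}+m^{-1/2}\beta^{1/4}\bigr).$$

*Proof.* The matrix $M_j=M-\lambda_jg_jg_j^\top/m$ is independent of $g_j$ and satisfies $M_j\preceq M$. Define $\chi_j,R_j,s_j$ from $M_j$ in the same way. Put $q_j=g_j^\top R_jg_j/m$ and $N_j=\|g_j\|^2/m$.

On $\{\chi>0\}$ we have $0\prec R_j\preceq R\preceq\eta^{-1}I$ and $\lambda_jq_j<1$. The Sherman–Morrison formula gives $g_j^\top Rg_j/m=q_j/(1-\lambda_jq_j)$. Taking the trace of $(xI-M)R=I$ yields
$$xs=1+\frac1m\sum_j\lambda_j(q_j-s)+\frac1m\sum_j\frac{\lambda_j^2q_j^2}{1-\lambda_jq_j}. \tag{A.3}$$
For $q\ge0$, $0\le\lambda<1$ and $\lambda q<1$,
$$\frac{q^2}{1-\lambda q}-\frac{q^2-\lambda q}{(1-\lambda)^2}=\frac{\lambda q(q-1)^2}{(1-\lambda q)(1-\lambda)^2}\ge0 .$$
The last term of (A.3) is thus at least $\sum_j\alpha_j(q_j^2-\lambda_jq_j)$. Now use
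$$q_j^2\ge s_j^2+2s_j(q_j-s_j),\qquad s_j^2\ge s^2-2s(s-s_j),\qquad s_j\le s,$$
together with (A.1). This gives
$$(1-s)^2-(x-\omega)s\le\sum_j\Bigl(\frac{\lambda_j}m+2\alpha_js\Bigr)(s-s_j)-\sum_j\Bigl\{\frac{\lambda_j}m+\alpha_j(2s_j-\lambda_j)\Bigr\}(q_j-s_j). \tag{A.4}$$

The matrix $R-R_j=\lambda_jRg_jg_j^\top R_j/m$ has rank at most one and lies between $0$ and $\eta^{-1}I$. Hence
$$s-s_j\le\min\Bigl\{\frac{\lambda_jN_j}{m\eta^2},\ \frac1{m\eta}\Bigr\}.$$
Since $s\le1/\eta$, $\mathbb EN_j=1$ and $A\le m$, the first sum in (A.4), multiplied by $\chi$, has expectation at most $3/(m\eta^2)$.

On $\{\chi_j>0\}$, and given $M_j$, the variable $q_j-s_j$ has mean zero and variance at most $2/(m\eta^2)$. Its coefficient in (A.4) depends only on $M_j$. In the expectation of the $j$th term of the second sum, we may therefore replace $\chi$ by $\chi-\chi_j$. We have $|2s_j-\lambda_j|\le2/\eta$ on $\{\chi_j>0\}$, and
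$$0\le\chi_j-\chi\le\min(1,\lambda_jN_j/\eta)\,\mathbf 1\{\chi<1,\ \chi_j>0\}.$$
Hölder's inequality with exponents $4,4,2$ bounds the total contribution by
$$\sum_j\Bigl(\frac{\lambda_j^2\|N_j\|_{L^4}}{m\eta}+\frac{2\alpha_j}\eta\Bigr)\beta^{1/4}\frac{\sqrt2}{\sqrt m\,\eta}\le\frac{C\beta^{1/4}}{\sqrt m\,\eta^2}.\qquad∎$$

### A.4 Size of the gap bound and of the hollow Gram matrix

*Proof of (2.4).* Let $\eta=m^{-1/3}+\sqrt{\log(1/\gamma)/m}$. We may assume $\eta\le1$. Take $x=\omega+3\eta$. Lemma A.1 gives $\beta\le3\exp(-m^{1/6}/5)\le Cm^{-2}$, so Lemma A.2 yields
$$\mathbb E\,\chi(1-s)^2\le3\eta\,\mathbb E\,\chi s+C\eta .$$
Since $3\eta s\le3\eta+9\eta^2/2+(1-s)^2/2$, it follows that $\mathbb E\,\chi(1-s)^2\le C\eta$.

On $\{\chi=1\}$, put $a_i=\{m(x+\tau-\mu_i)\}^{-1}$. Then $W\ge\sum_{i\ge2}a_i\zeta_i^2$ and $0<a_i\le1/(m\eta)\le\eta$. Consequently $\sum_{i\ge2}a_i\ge s-\eta$ and $\sum_ia_i^2\le s/(m\eta)$. Applying (A.2) with $y=\log(1/\gamma)\le m\eta^2$ gives
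$$1/\lambda_U\ge s-\eta-2\sqrt{s\eta}.$$
Thus $(1-1/\lambda_U)_+\le|1-s|+\eta+2\sqrt{s\eta}$ on $\{\chi=1\}$, and it is at most one elsewhere. Squaring and taking expectations proves (2.4). ∎

A Gaussian polynomial $\xi$ of degree at most $d$ satisfies $\|\xi\|_{L^q}\le(q-1)^{d/2}\|\xi\|_{L^2}$ for $q\ge2$ (Janson, 1997, Theorem 5.10). If $\xi_1,\dots,\xi_m$ are centered Gaussian polynomials of bounded degree and variance $O(1/m)$, it follows that
$$\bigl\|\max_i|\xi_i|\bigr\|_{L^q}=O(m^{1/q-1/2})\to0\qquad(q>2). \tag{A.5}$$

**Lemma A.3.** *The norm $\|H\|$ is bounded in every $L^q$, $q<\infty$. Moreover, $\lambda_{\max}(H)=\omega+o_P(1)$ and $\lambda_{\min}(H)\ge\psi(-1)-o_P(1)$.*

*Proof.* The matrix $M-H$ is diagonal, with centered entries of variance $2A/m^2\le2/m$. By (A.5), we may replace $H$ by $M$. Lemma A.1 then gives everything except the lower bound on $\lambda_{\max}(M)$.

For that bound, fix $0<\eta\le1$ and take $x=\omega-\eta$ in Lemma A.2. Since $(1-s)^2+\eta s\ge3\eta/4$,
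$$\Pr\{\lambda_{\max}(M)\le\omega-3\eta\}\le\mathbb E\chi\le C\eta^{-3}m^{-1/2}.\qquad∎$$

## Appendix B. Path bounds and proofs

### B.1 A variance bound

For $v\in\mathbb R^p$ and $\mathcal S\subseteq\{1,\dots,m\}$, define
$$V_n(v,\mathcal S)=m^{-n}\sum(v^\top X_{i_1})(X_{i_1}^\top X_{i_2})\cdots(X_{i_n}^\top v),$$
summed over distinct $i_1,\dots,i_n\in\mathcal S$. Its mean is $(|\mathcal S|)_nm^{-n}v^\top\Omega^nv$, where $(a)_n$ is the falling factorial.

**Lemma B.1.** *Under (2.5), with $L=\max\{\lambda_1,\sqrt{A/m}\}$,*
$$\operatorname{Var}V_n(v,\mathcal S)\le m^{-1}(1+K_0n)^n(v^\top\Omega v)^2L^{2n-2}.$$

*Proof.* Diagonalization and Minkowski's inequality give $\mathbb E(X_1^\top\Gamma X_1)^2\le K_0\{\operatorname{tr}(\Gamma\Omega)\}^2$ for $\Gamma\succeq0$. Together with (2.5), this shows that for integers $a\ge0$,
$$\{\mathbb E(v^\top\Omega^aX_1)^4\}^{1/2}\le K_0^{1/2}L^{2a}v^\top\Omega v,\qquad\{\mathbb E(X_1^\top\Omega^aX_2)^4\}^{1/2}\le K_0L^{2a}A. \tag{B.1}$$

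Summands with no common index are independent. Suppose two summands share exactly $c\ge1$ indices. Their covariance equals that of their conditional means given the shared observations. After relabeling, each conditional mean has the form
$$(v^\top\Omega^{a_0}X_1)(X_1^\top\Omega^{a_1}X_2)\cdots(X_c^\top\Omega^{a_c}v),\qquad a_0+\dots+a_c=n-c .$$
The factors in odd positions are mutually independent, as are those in even positions. Apply Cauchy–Schwarz to the two groups, and use (B.1) and $A\le mL^2$. The second moment of the conditional mean, and hence the covariance, is at most $K_0^cm^{c-1}(v^\top\Omega v)^2L^{2n-2}$.

There are at most $\binom ncn^cm^{2n-c}$ such pairs. Summing over $c$ proves the lemma. ∎

### B.2 Parts 1 and 2 of Theorem 2.2

The U-statistic $\widehat A$ is unbiased, and (B.1) gives
$$\operatorname{Var}\widehat A\le(2/m)\,\mathbb E(X_1^\top X_2)^4\le2K_0^2A^2/m. \tag{B.2}$$

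For part 1, we may assume that $\varepsilon=\varepsilon_k<1/4$ and $r>m^{-1/2}$, so that $L=\lambda_1$. Let $e_1$ be a leading unit eigenvector of $\Omega$, and write $V_n=V_n(e_1,\{1,\dots,m\})$. Note that $1-(m)_{k+1}m^{-k-1}\le k(k+1)/(2m)\le\varepsilon$. By Lemma B.1, (B.2) and Chebyshev's inequality, each of
$$V_{k+1}\ge(1-2\varepsilon)\lambda_1^{k+1},\qquad V_1\le(1+\varepsilon)\lambda_1,\qquad\widehat A\le(1+\varepsilon)A$$
fails with probability at most $\gamma/3$.

The Rayleigh quotient of $P_k$ at $X^\top e_1$ is $V_{k+1}/V_1$. When all three inequalities hold and $\widehat A>0$,
$$\frac{\lambda_{\max}(P_k)^{1/k}}{\widehat A^{1/2}}\ge\frac{1-2\varepsilon}{(1+\varepsilon)^2}\,r\ge(1-4\varepsilon)r .$$
This proves part 1.

For part 2, expand $\operatorname{tr}(H^4)$ over closed walks. Those with four distinct vertices contribute at most $\operatorname{tr}(\Omega^4)\le r^2A^2$ in expectation. At most $2m^3$ other walks contribute. By Hölder's inequality and (B.1), each has expectation at most $K_0^2A^2/m^4$. Hence $\mathbb E\|H\|^4\le A^2(r^2+2K_0^2/m)$. Markov's inequality and (B.2) finish the proof. ∎

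### B.3 Part 3 of Theorem 2.2

Let the residuals be Gaussian and rescale so that $\ell=1$. Then $L\le1$, and $c_n=\operatorname{tr}(\Omega^{n+1})/m$ lies in $[0,1]$ for $n\ge1$. We first approximate $P_k$ by a polynomial in $H$, and then bound that polynomial.

For an index set $\mathcal I$, let $P_k^{\mathcal I}$ retain only paths with all vertices in $\mathcal I$, and let $P_0^{\mathcal I}$ be the coordinate projection onto $\mathcal I$. In particular $P_0=I$. Let $C_n^{\mathcal S}$ be the diagonal matrix with entries $m^{-1}V_n(X_i,\mathcal S)$ for $i\notin\mathcal S$. These entries have mean $(|\mathcal S|)_nm^{-n}c_n$, and we assign that value to the remaining diagonal entries.

Conditioning on $X_i$ and using Lemma B.1 bounds the variance of an entry by
$$m^{-2}\operatorname{Var}(X_i^\top\Omega^nX_i)+m^{-3}(1+3n)^n\,\mathbb E(X_i^\top\Omega X_i)^2\le\frac{2+3(1+3n)^n}m .$$
By (A.5), uniformly in $\mathcal S$,
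$$\bigl\|C_n^{\mathcal S}-(|\mathcal S|)_nm^{-n}c_nI\bigr\|\to0\quad\text{in every }L^q. \tag{B.3}$$

Let $\mathbb E_{\mathcal S}$ denote the average over all subsets $\mathcal S$ of $\mathcal I$. We claim that
$$P_1^{\mathcal I}P_k^{\mathcal I}=P_{k+1}^{\mathcal I}+2^{k+1}\sum_{n=1}^k\mathbb E_{\mathcal S}\bigl(C_n^{\mathcal S}P_{k-n}^{\mathcal I\setminus\mathcal S}\bigr). \tag{B.4}$$
Row $i$ of the left side prefixes $i$ to a path $(i_0,\dots,i_k)$. If the path avoids $i$, the term belongs to $P_{k+1}^{\mathcal I}$. If $i=i_0$, it vanishes. If $i=i_n$ with $n\ge1$, it consists of a loop from $i$ through $n$ other vertices, followed by a path of length $k-n$ avoiding them. A uniformly random $\mathcal S$ contains the $n$ loop vertices and none of the $k-n+1$ path vertices with probability $2^{-k-1}$. This proves (B.4).

Since $\|P_1^{\mathcal I}\|\le\|H\|$, Lemma A.3, (B.3), (B.4) and Hölder's inequality show inductively that $\|P_k^{\mathcal I}\|$ is bounded in every $L^q$, uniformly in $\mathcal I$.

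Now take $\mathcal I=\{1,\dots,m\}$. Then
$$\mathbb E_{\mathcal S}\bigl|(|\mathcal S|)_nm^{-n}-2^{-n}\bigr|\to0,\qquad \mathbb E_{\mathcal S}P_{k-n}^{\mathcal I\setminus\mathcal S}=2^{-(k-n+1)}P_{k-n}.$$
It follows from (B.3) and (B.4) that
$$\mathbb E\Bigl\|HP_k-P_{k+1}-\sum_{n=1}^kc_nP_{k-n}\Bigr\|\to0 .$$
Define $f_0=1$ and $f_{k+1}(y)=yf_k(y)-\sum_{n=1}^kc_nf_{k-n}(y)$. Induction gives $\|P_k-f_k(H)\|=o_P(1)$.

Since $\psi(1/z)=1/z+\sum_{n\ge1}c_nz^n$, the recursion has the generating function
$$F(z)=\sum_{k\ge0}f_k(y)z^{k+1}=\frac1{\psi(1/z)-y}.$$
For complex $|u|>1$,
$$\operatorname{Im}\psi(u)=(\operatorname{Im}u)\Bigl\{1-\frac1m\sum_j\frac{\lambda_j^2}{|u-\lambda_j|^2}\Bigr\}.$$
The expression in braces is positive by (1.1), and for real $u$ it equals $\psi'(u)$. Thus, for $y\in[\psi(-1),\psi(1)]$, the function $F$ is analytic in the unit disk and has positive imaginary part in the upper half-disk.

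We apply the coefficient argument of Rogosinski (1932). For $0<\varrho<1$,
$$f_k(y)\varrho^{k+1}=\frac2\pi\int_0^\pi\operatorname{Im}F(\varrho e^{i\vartheta})\sin\{(k+1)\vartheta\}\,d\vartheta .$$
Use $|\sin\{(k+1)\vartheta\}|\le(k+1)\sin\vartheta$, compare with the case $k=0$, and let $\varrho\uparrow1$. This gives $|f_k(y)|\le k+1$.

By Lemma A.3, the spectrum of $H$ lies within $o_P(1)$ of $[\psi(-1),\psi(1)]\subseteq[-2,2]$. The coefficients of $f_k$ are bounded in terms of $k$. Therefore $\|P_k\|\le k+1+o_P(1)$. Together with (B.2) and $\ell/\sqrt A\ge m^{-1/2}$, this proves the bound on $r_k$.

Finally, the convergence is uniform in $p$ and $\Omega$ for each $k$, and $(k+1)^{1/k}\to1$. A diagonal argument supplies $k_m$. ∎

## Appendix C. Proof of the lower bound

**Lemma C.1.** *Let $0<t<1$ and $u=t\ell$. There is a finite family of $p\times p$ covariances $\Omega'$, each satisfying*
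$$\lambda_{\max}(\Omega')=\max(u,\lambda_1),\qquad A\le\operatorname{tr}(\Omega'^2)\le A+u^2,$$
*with the following property. Any possibly randomized event with probability at least $1-\gamma$ under every member of the family has probability at least $\Pi(t,\gamma)$ under $\Omega$.*

*Proof.* If $u\le\lambda_1$, take the family $\{\Omega\}$, noting that $\Pi(t,\gamma)\le1-\gamma$.

Suppose $u>\lambda_1$, and put
$$b_j=\frac{\lambda_j}{u-\lambda_j},\qquad a_j=\frac{b_j}{\sum_ib_i^2}.$$
Since $u-\lambda_j\le t(\ell-\lambda_j)$, we have $\sum_jb_j^2\ge m/t^2$. Consequently
$$\sum_ja_jb_j=1,\qquad\sum_ja_j^2\le t^2/m. \tag{C.1}$$
Let $e_j$ be orthonormal eigenvectors of $\Omega$. For signs $\sigma\in\{-1,1\}^p$, define
$$w=\sum_j\sigma_j\sqrt{a_j}\,e_j,\qquad v=\Omega^{1/2}w,\qquad\Omega_\sigma=\Omega+vv^\top .$$
By (C.1), $v^\top(uI-\Omega)^{-1}v=1$, so $u$ is an eigenvalue of $\Omega_\sigma$. Interlacing shows that it is the largest one and that $A\le\operatorname{tr}(\Omega_\sigma^2)\le A+u^2$.

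Let $Y$ be a standard Gaussian $p\times m$ matrix, and let $\xi\sim N(0,I_m)$ be independent of it. The data have the law of $\Omega^{1/2}Y$ under $\Omega$, and that of $\Omega^{1/2}(Y+w\xi^\top)$ under $\Omega_\sigma$. Let $f(Y)\in[0,1]$ be the probability that the event fails at the data $\Omega^{1/2}Y$. By assumption, $\mathbb Ef(Y+w\xi^\top)\le\gamma$ for each $\sigma$.

Take $\sigma$ uniform, and condition $\xi$ on $\|\xi\|^2\le m$. This condition has probability at least $1/2$, because a gamma median is below the mean (Chen and Rubin, 1986). Under the conditioned law, define the likelihood ratios
$$L_c(Y)=\mathbb E_{\sigma,\xi}\exp\bigl(c\,w^\top Y\xi-c^2\|w\|^2\|\xi\|^2/2\bigr),\qquad c>0 .$$
Then $\mathbb EL_c=1$ and $\mathbb E(fL_1)\le2\gamma$.

Let $(w',\xi')$ be an independent copy of $(w,\xi)$. The cosine $\Theta$ of the angle between $\xi$ and $\xi'$ is distributed as one coordinate of a uniform unit vector. Hence
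$$\mathbb E(m\Theta^2)^n=\frac{m^n(2n-1)!!}{m(m+2)\cdots(m+2n-2)}\le(2n-1)!! .$$
Average over the signs using $\cosh y\le e^{y^2/2}$, and apply (C.1). Whenever $c^4t^2<1$,
$$\mathbb EL_c^2=\mathbb E\exp\{c^2(w^\top w')(\xi^\top\xi')\}\le\mathbb E\exp(c^4t^2m\Theta^2/2)\le(1-c^4t^2)^{-1/2}. \tag{C.2}$$
Cauchy–Schwarz now gives
$$(1-2\gamma)^2\le[\mathbb E\{(1-f)L_1\}]^2\le(1-\mathbb Ef)(1-t^2)^{-1/2},$$
which is the first bound in $\Pi$.

For the second, we use reverse hypercontractivity (Borell, 1982; Chen, Dafnis and Paouris, 2015). Let $Y'=\rho Y+\sqrt{1-\rho^2}\,Y''$, where $Y''$ is an independent copy of $Y$ and $0<\rho<1$. With $q=1-\rho$, the inequality states that for nonnegative $f,g$,
$$\{\mathbb Ef(Y)g(Y')\}^q\ge\mathbb Ef^q\;\mathbb Eg^q .$$
Take $\rho=t^{1/4}$ and $g=L_{1/\rho}$. Gaussian integration gives $\mathbb E\{g(Y')\mid Y\}=L_1(Y)$. By Hölder's inequality, $1=(\mathbb Eg)^{2-q}\le\mathbb Eg^q\,(\mathbb Eg^2)^{1-q}$, so (C.2) gives $\mathbb Eg^q\ge\sqrt{1-t}$. Since $f^q\ge f$, we obtain
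$$(2\gamma)^q\ge\sqrt{1-t}\;\mathbb Ef .$$
The inequality $q\ge(1-t)/4$ completes the proof. ∎

*Proof of Theorem 3.1.* By validity, each event in (3.1) has probability at least $1-\gamma$ under every covariance in Lemma C.1. ∎

*Proof of Remark 3.3.* Let $u=t\ell_\nu$. As before, we may assume $u>\lambda_1$. Put $\Gamma_i=(uI-\Omega)^{-1/2}\Omega_i(uI-\Omega)^{-1/2}$. Then $\|\Gamma_1+\Gamma_2\|_F\ge\sqrt\nu/t$, so $\|\Gamma_i\|_F^2\ge n_i/t^2$ for some $i$.

Repeat the proof of Lemma C.1 in that sample, with $n_i$ in place of $m$. Take $(b_j,e_j)$ to be the eigenpairs of $\Omega_i^{1/2}(uI-\Omega)^{-1}\Omega_i^{1/2}$, and replace $\Omega_i$ by $\Omega_i+vv^\top$ with $v=\Omega_i^{1/2}w$. The means are held fixed, and the other sample acts as independent randomization.

Finally, set $t=\sqrt{m/\nu}$. Either $t\ell_m\le\lambda_1$, or $\sum_j\lambda_j^2/(t\ell_m-\lambda_j)^2\ge\nu$. In both cases $\ell_\nu\ge t\ell_m$. ∎

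## Appendix D. Proofs for certificates

*Proof of Proposition 3.4.* Put $\rho_j=\lambda_j/\sqrt A$ and $Q=(\|Z\|^2-\operatorname{tr}\Omega)/\sqrt{2A}$. The characteristic function $\varphi$ of $Q$ satisfies
$$(\log\varphi)'(y)=-y\sum_j\frac{\rho_j^2}{1-i\sqrt2\rho_jy},\qquad\text{so}\qquad|\log\varphi(y)+y^2/2|\le\frac{\sqrt2}3r|y|^3 .$$
For $r\le1/4$, concavity gives $\log(1+2\rho_j^2y^2)\ge16\rho_j^2\log(1+y^2/8)$. Hence $|\varphi(y)|$ and $e^{-y^2/2}$ are both at most $(1+y^2/8)^{-4}$. Use $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ and Fourier inversion. The density of $Q$ then satisfies
$$\|f_Q'-\phi'\|_\infty\le\frac{\sqrt2r}{3\pi}\int_0^\infty\frac{y^4\,dy}{(1+y^2/8)^4}=\frac{8r}3. \tag{D.1}$$

Let $\Delta=\theta^\top\Omega\theta/A$, which is at most $\sqrt2Kr$ on the ball in (2.1). By Wang (2026, Lemma C.18),
$$Q_\theta:=\frac{\|Z+\theta\|^2-\operatorname{tr}\Omega-\|\theta\|^2}{\sqrt{2A}}\overset d=Q+J,$$
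where $J$ is independent of $Q$, with $\mathbb EJ=0$ and $\mathbb EJ^2=2\Delta$. Taylor's formula gives
$$\Pr(Q_\theta\le x)-\Pr(Q\le x)=\mathbb E\Bigl\{J^2\int_0^1(1-v)f_Q'(x-vJ)\,dv\Bigr\}. \tag{D.2}$$
Since $\|\phi'\|_\infty=\phi(1)$, (D.1) proves (3.2).

For the reverse inequality, take $\theta$ along a leading eigenvector, with $\Delta=\sqrt2Kr$. The fourth cumulant of $J$ is the difference between those of $Q_\theta$ and $Q$, namely $48\theta^\top\Omega^3\theta/A^2=48r^2\Delta$. Thus $\mathbb E|J|^3\le(12\Delta^2+48r^2\Delta)^{3/4}=O(r^{3/2})$. At $x=-1$, (D.1) and the Lipschitz continuity of $\phi'$ show that (D.2) equals $\Delta\phi(1)+O(r^{3/2})$. Finally, $\sqrt2\phi(1)=1/\sqrt{\pi e}$. ∎

**Lemma D.1.** *If $\Omega_m$ and $\Omega'_m$ are nonzero covariances of equal dimension and $\|F_{\Omega'_m}-F_{\Omega_m}\|_\infty\to0$, then $D(\Omega'_m)-D(\Omega_m)\to0$.*

*Proof.* We use Wang (2026, Theorem 3.9 and the proof of Corollary 3.10). For signals in the ball (2.1), suppose that $\|\theta\|^2/\sqrt A$, each $\lambda_j/\sqrt A$ and each $e_j^\top\theta/A^{1/4}$ converge. Then $Q_\theta$ converges weakly to a continuous law determined by these limits. For $\theta=0$, the limit has mean zero, variance one and $k$th cumulant $2^{k/2-1}(k-1)!\sum_j\rho_j^k$ for $k\ge3$, where $\rho_j=\lim\lambda_j/\sqrt A$.

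From any subsequence, extract one along which both normalized spectra converge coordinatewise, to $\rho$ and $\rho'$. By the hypothesis and the convergence-of-types theorem, the two null limits differ by an increasing affine map. They have the same mean and variance, so they coincide. The power sums of orders $k\ge3$ determine a nonnegative, nonincreasing, square-summable sequence. Hence $\rho=\rho'$.

Choose signals attaining $D(\Omega'_m)$ within $1/m$. For $\Omega_m$, use signals with the same normalized eigencoordinates. Along a further subsequence, these coordinates and the normalized norms converge. The two noncentral limits then agree as well. All the limits are continuous, so the distribution functions converge uniformly. Therefore $\limsup\{D(\Omega'_m)-D(\Omega_m)\}\le0$, and symmetry finishes the proof. ∎

*Proof of Theorem 3.5.* By passing to subsequences, we may assume that $r$ converges.

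Suppose first that $r\to0$. By (1.2), $\ell/\sqrt A\to0$, and Proposition 3.4 gives $D^*\sim K\ell/\sqrt{\pi eA}$. Fix $t<t'<1$ and apply Lemma C.1 with $t'$. Uniformly over its family,
$$r(\Omega')=\{1+o(1)\}\max(t'\ell,\lambda_1)/\sqrt A\to0 .$$
Thus $D(\Omega')\ge\{t'-o(1)\}D^*\ge tD^*$ eventually, and validity gives $\Pr_\Omega(\widetilde B\ge tD^*)\ge\Pi(t',\gamma)$. This tends to one if $\gamma\to0$. For fixed $\gamma$, let $t'\downarrow t$. This proves part 1.

Next, Hölder's inequality and the chi-squared moments give
$$1\le\bar u_m(\delta)\le\delta^{-1/n}\bigl(1+2n/\lfloor m/2\rfloor\bigr)^2$$
for every integer $n\ge1$. Take $\delta=\gamma/3$ and $n=\lceil\sqrt{m\log(1/\delta)}\rceil$. Then $\bar u_m(\delta)\to1$, so $A_L/A\to1$ in probability by (B.2). Theorem 2.1 yields $\widehat r\le\{1+o_P(1)\}\ell/\sqrt A$. Hence $B^*\le B(\widehat r)\le\{1+o_P(1)\}D^*$, which proves parts 2 and 3.

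Suppose instead that $r$ has a positive limit. Then $\ell/\lambda_1\to1$ by (1.2), and part 1 follows from coverage at $\Omega$. With probability tending to one, $\|\widehat F-F_\Omega\|_\infty\le m^{-1/4}$. On that event, every $\Omega'$ admitted in (3.3) satisfies
$$\|F_{\Omega'}-F_\Omega\|_\infty\le m^{-1/4}+\sqrt{\log(6/\gamma)/(2m)}\to0 .$$
Lemma D.1 gives $B^*\le D(\Omega)+o_P(1)$. By Wang (2026, Corollary 3.3), $D(\Omega)\ge y^2/(60+120y+24y^2)$ with $y=\sqrt2Kr$. Thus $D(\Omega)$ stays away from zero, and part 2 follows. ∎

*Proof of Corollary 3.6.* The range of $\omega$ is given by (A.1). By Lemma A.3,
$$h:=\lambda_{\max}(H)/\sqrt{A_L}=\{\omega+o_P(1)\}\ell/\sqrt A=o_P(1).$$
For small $h$, the bound in Wang (2026, Proposition C.17) is
$$r_H=\frac{ah+b\sqrt{a^2+b^2-h^2}}{a^2+b^2},$$
where $a\to1$ and $b=O(1/m)$ are deterministic for fixed allocations. Since $\ell/\sqrt A\ge m^{-1/2}$, we obtain $r_H=\{\omega+o_P(1)\}\ell/\sqrt A$. Substitute this in (2.2) and divide by $D^*\sim K\ell/\sqrt{\pi eA}$ to obtain part 1. Part 2 follows from Theorem 2.2 and the definition of $B$. ∎
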